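# A Randomized Method with Subquadratic Storage for Lipschitz Monotone Constrained Equations and Its Quasi-Polynomial Evaluation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free projection methods for constrained monotone equations keep a few vectors, but their evaluation bounds grow as a power of the inverse accuracy or of a condition number. Cutting-plane methods avoid this growth by keeping an $n\times n$ matrix. We show that the power law can be escaped with much less storage. Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, with a zero in a closed convex set $C$ within distance $D$ of the initial point, where $L$ and $D$ are known. Put $\ell=\log_2(nLD/\varepsilon)$. A randomized derivative-free method finds $x\in C$ with $\|F(x)\|\le\varepsilon$, with probability at least $1/2$, using $O(n^{3/2}\ell^2)$ bits and $(n\ell)^{O(\log \ell)}$ evaluations and projections. No differentiability or error bound is assumed. The result is stated in the oracle model, which counts the bits kept between evaluations and does not count arithmetic.

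## 1. Introduction

For a mapping $F:\mathbb R^n\to\mathbb R^n$ and a closed convex set $C$, the constrained equation asks for a point with

$$x\in C,\qquad F(x)=0. \tag{1}$$

We treat the case in which $F$ is monotone and $L$-Lipschitz and a solution lies within distance $D$ of the initial point. The goal is a feasible point with residual at most $\varepsilon$. Throughout, $\ell=\log_2(nLD/\varepsilon)$.

Large instances of (1) are usually solved by hyperplane projection [1–3]. Sun and Liu [4] gave a version that keeps only a few vectors and converges linearly under a local error bound. The resulting iteration count grows as a power of the ratio of $L$ to the error bound constant. Without an error bound, the known counts for such methods grow as a power of $LD/\varepsilon$. Cutting-plane methods [5] need only $(n\ell)^{O(1)}$ evaluations, but they hold on the order of $n^2$ numbers. Is the power law the price of giving up the matrix?

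Woodworth and Srebro [6] asked what lies between these two extremes in convex minimization. The lower bounds in [7, 8] show that small storage costs a polynomial number of extra queries. For general separation oracles the loss is far greater. Blanchard [9] proved that, in a range of high accuracies, deterministic methods with polynomially less than $n^2$ bits need a number of queries that grows as a power of $1/\varepsilon$; see also [10]. The closest upper bound known to us is due to Blanchard, Zhang, and Jaillet [11]. With $p$ nested blocks of variables, it uses $O(n^2\ell/p)$ bits and $(O(n\ell/p))^p$ queries. At storage $n^{3/2}\ell$, this is exponential in $\sqrt n$.

We prove that $O(n^{3/2}\ell^2)$ bits and $(n\ell)^{O(\log\ell)}$ evaluations suffice (Theorem 16). For example, if $\ell=n^{1/10}$, the method uses $O(n^{1.7})$ bits and $n^{O(\log n)}$ evaluations. At that storage, all the upper bounds above are exponential in a power of $n$.

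The idea is to use $F$ as a read-only memory. A randomly shifted monotone equation in $O(\sqrt n)$ unknowns yields two vectors from which about $\sqrt n$ independent values of $F$ can be recovered by evaluating $F$ again. These values define a preconditioner, and a recursion on the accuracy nests only $O(\log\ell)$ preconditioners. The analysis uses the area formula for monotone mappings as in Alberti and Ambrosio [12], Macbeath regions [13], and a rounding loop in the style of the shallow-cut ellipsoid method [14].

Section 2 presents the method and proves that it is correct. Section 3 bounds its storage and evaluations, and Section 4 lists what remains open.

## 2. Algorithm and Convergence Analysis

**Assumption 1.** The mapping $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, $n\ge2$. The point $x_0\in C$ is within distance $D$ of the solution set $C^*$ of (1). The numbers $L,D$ are known, and $0<\varepsilon\le LD/2$.

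We use the oracle model of [6, 7]. The state of a method is a string of $M$ bits. At each step the state determines a point $x$, the method receives $F(x)$ and the projection $P_C(x)$, and it forms a new state. These rules may be arbitrary functions, and $x$ need not be feasible. The answer is the projection onto $C$ of a final point. For now the method may also read, as often as it likes, a tape of random bits that is independent of the problem. The tape is removed in Theorem 16.

All implied constants are absolute. We assume that $n$ exceeds a large absolute constant, which can be arranged by adding variables, and we put $q=\lceil\sqrt n\rceil$.

Call a monotone Lipschitz mapping $\Phi$ *normalized* if $\|\Phi(z)\|\le1$ whenever $\|z\|\le1$. For a matrix $Y$, write $\Phi_Y(z)=Y^\top\Phi(Yz)$. This mapping is again monotone.

**Lemma 2.** *Let $\Phi$ be monotone and Lipschitz on $\mathbb R^n$.*

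*(a) If $\Phi$ is normalized, then for all $z$,*
$$\|\Phi(z)\|\le\langle\Phi(z),z\rangle+\|z\|+1. \tag{2}$$

*(b) If $\Phi$ is normalized and $\|Y\|\le1$, then $\Phi_Y$ is normalized. Hence, if $0\prec A\preceq A'$ and $\Phi_{A^{-1/2}}$ is normalized, so is $\Phi_{A'^{-1/2}}$.*

*(c) If $\|\Phi\|\le1/n$ at the $2n$ points $\pm2\sqrt n\,e_i$, then $\Phi$ is normalized.*

*Proof.* For (a), apply monotonicity to $z$ and $\Phi(z)/\|\Phi(z)\|$. The first claim of (b) is immediate, and the second follows with $Y=A^{1/2}A'^{-1/2}$. For (c), let $\|z\|\le1$. One of the listed points $y$ satisfies $\langle\Phi(z),y\rangle\ge2\|\Phi(z)\|$. Therefore $\|\Phi(z)\|\le\langle\Phi(z),y-z\rangle\le\langle\Phi(y),y-z\rangle\le3/\sqrt n$. ∎

*Remark 3.* Every Lipschitz constant and parameter below is at most $2^{O(\ell)}$, as we verify in Section 3. Stored points are rounded, and tests are performed, with error $2^{-O(\ell)}$ so small that it is absorbed by the slack in our inequalities. Once a point is stored, the rounded point is the datum. The matrices and mappings defined from it are exact objects, which Section 3 shows how to evaluate to any accuracy.

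### 2.1. Packing many values into two vectors

Put
$$p=2q,\quad k=\lceil q/4\rceil,\quad\Gamma=n^{10},\quad\Theta=\Gamma^9,\quad K=5\Theta,\quad\delta=\frac1{600\,mwK}.$$
Here $w\ge n$ is an input. The parameters $m=n^{O(1)}$ and $\eta=w^{-O(1)}$ are fixed in Lemma 7.

**Algorithm 4 (packing).**

*Step 0.* The input is a normalized $\Phi$, an $n\times p$ matrix $Z$ with $\|Z\|\le w$ and $\Phi_Z$ normalized, and points $t_1,\dots,t_q\in\mathbb R^p$. The values $a_i=\Phi_Z(t_i)$ must satisfy $\|t_i\|,\|a_i\|\le\Gamma$. The matrix $[a_1,\dots,a_q]$ must have at least $q/3$ singular values not less than $1/\Gamma$.

*Step 1.* Let $\bar a$ be the mean of the $a_i$. Choose a $k$-dimensional subspace $T$ with
$$\max_i\langle a_i-\bar a,u\rangle\ge2\Gamma^{-2}\|u\|,\qquad u\in T. \tag{3}$$
Let $J$ be the orthogonal projector onto $T^\perp$.

*Step 2.* From an unused part of the tape, draw $b$ uniformly from the cube with center $\bar a$ and side $\Gamma^{-3}$. Independently, draw $g_1,\dots,g_m$ uniformly from $[-\delta/n,\delta/n]^n$. Solve
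$$\Phi_Z(t^0)+Jt^0+t^0/m=b,$$
and choose $d\in n^{-1}\mathbb Z^p$ with $\|d-t^0\|\le1/16$.

*Step 3.* For $g\in\mathbb R^n$ put $\phi_g(x)=Z^\top\Phi(Zx+g)$. Define $\lambda=\lambda_g(t)$ and $f_g(t)$ by
$$\lambda=\big(\langle\phi_g(t-\lambda d),d\rangle-\Theta\big)_+,\qquad f_g(t)=\phi_g(t-\lambda d). \tag{4}$$
Find the solution $\bar t$ of
$$S(t):=Jt+\frac1m\Big(t+\sum_{i=1}^mf_{g_i}(t)\Big)=b. \tag{5}$$

*Step 4.* Scan the vectors $v_i=f_{g_i}(\bar t)$ in order. Select $i$ if $v_i^\top(\eta^2I+\sum_jv_jv_j^\top)^{-1}v_i\ge3$, where $j$ runs over the indices already selected. As soon as $\lceil k/8\rceil$ indices are selected, return the points
$$x_i=Z\bar t-\lambda_{g_i}(\bar t)\,Zd+g_i \tag{6}$$
for these indices. If the scan ends first, go to Step 2.

The points (6) are described by the two vectors $Z\bar t$ and $Zd$, at most $q$ indices and scalars, and a tape address. We call this description a *packet*. The matrix $Z$ is not needed to read it.

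**Lemma 5.** *The steps of Algorithm 4 are well defined. Each $f_g$ is monotone, and $f_g(t)$ is Lipschitz in $(g,t)$. Moreover, $\|d\|\le10\Gamma^4$ and $\|\bar t-d\|\le1/8$. For any $d$ with $\|d\|\le10\Gamma^4$, any $\|g\|\le\delta$, and any $\|t-d\|\le1/4$,*
$$0\le\lambda\le1,\qquad\|f_g(t)\|\le K,\qquad\|\Phi(Z(t-\lambda d)+g)\|\le wK. \tag{7}$$

*Proof.* Subtracting $\bar a$ from the columns is a rank-one change, so at least $k$ singular values remain at least $1/\Gamma$. Let $T$ be spanned by the corresponding left singular vectors. For $u\in T$, the numbers $\langle a_i-\bar a,u\rangle$ have sum zero and Euclidean norm at least $\|u\|/\Gamma$. Their maximum is therefore at least $\|u\|/(2q\Gamma)$, which gives (3).

The right side of the first equation in (4) is nonincreasing in $\lambda$. Hence $\lambda$ is unique and Lipschitz in $(g,t)$. For two points $t,t'$, put $x=t-\lambda d$ and $x'=t'-\lambda'd$. Then
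$$\langle f_g(t)-f_g(t'),t-t'\rangle=\langle\phi_g(x)-\phi_g(x'),x-x'\rangle+(\lambda-\lambda')\langle f_g(t)-f_g(t'),d\rangle.$$
Both terms are nonnegative, the second by (4). Thus the equations in Steps 2 and 3 are strongly monotone and have unique solutions.

Write $u=t^0-Jt^0$ and $s=\|Jt^0\|$. Monotonicity gives
$$\langle a_i-b+Jt^0+t^0/m,\;t^0-t_i\rangle\le0.$$
Choose $i$ attaining the maximum in (3). Since $\|b-\bar a\|\le\Gamma^{-2}$ and $\|a_i-b\|\le3\Gamma$, we obtain $\Gamma^{-2}\|u\|+s^2\le4\Gamma s+4\Gamma^2$. Consequently
$$\|t^0\|\le9\Gamma^4,\qquad\|\phi_0(t^0)\|\le10\Gamma^4,\qquad\|d\|\le10\Gamma^4.$$
In particular, $\langle\phi_0(t^0),d\rangle\le\Theta$, so $\lambda_0(t^0)=0$.

Let $\|g\|\le\delta$ and $y=Zx+g$. By (2),
$$\|\Phi(y)\|\le2\big(\langle\phi_g(x),x\rangle+w\|x\|+2\big). \tag{8}$$
For a unit vector $e$, (2) also gives $\|\Phi(Ze)\|\le w+2$. Apply monotonicity to $y$ and $Ze$, with $e$ in the direction of $\phi_g(x)$. Together with (8), this yields
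$$\|\phi_g(x)\|\le\langle\phi_g(x),x\rangle+\|x\|+1+\delta(\|\Phi(y)\|+w+2)\le2\langle\phi_g(x),x\rangle_++2\|x\|+2. \tag{9}$$
Thus $\|\phi_g(x)\|\le5$ for $\|x\|\le1/4$.

Now let $\|t-d\|\le1/4$. The right side in (4) vanishes at $\lambda=1$, so $\lambda\le1$. The point $x=(1-\lambda)d+(t-d)$ then satisfies
$$\langle f_g(t),x\rangle\le\Theta+1+\|f_g(t)\|/4.$$
Substituting this in (9), and then in (8), proves (7).

Finally, let $\|t-t^0\|=1/16$. If $\lambda>0$, then $\langle f_g(t)-\phi_0(t^0),d\rangle\ge0$. Monotonicity of $\Phi$ at $Z(t-\lambda d)+g$ and $Zt^0$, together with (7), gives
$$\langle f_g(t)-\phi_0(t^0),t-t^0\rangle\ge-2\delta wK.$$
Hence $\langle S(t)-b,t-t^0\rangle\ge1/(256m)-2\delta wK>0$. Since $S$ is monotone, $\bar t$ lies inside this sphere. ∎

We use the area formula in its standard form. For a Lipschitz mapping $f$ on $\mathbb R^j$ and a measurable set $U$, one has $\operatorname{vol}f(U)\le\int_U|\det f'|$, with equality if $f$ is injective.

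**Lemma 6.** *Fix $d$ and $t$ as in (7), and put $h=\delta/(wn^3)$. Let $g$ be uniform on $[-\delta/n,\delta/n]^n$, and let $H=f_g'(t)$. For each nonempty $U\subset\{1,\dots,p\}$,*
$$\mathbb E\,\Big\|\bigwedge_{j\in U}He_j\Big\|\le(nK/h)^{2|U|}. \tag{10}$$
*For each subspace $W\subset\mathbb R^p$, each $j$, and $0<\eta\le1$,*
$$\mathbb E\big[\|P_{W^\perp}He_j\|\,\mathbf 1\{\operatorname{dist}(f_g(t),W)\le2\eta\}\big]\le(nK/h)^2\sqrt\eta. \tag{11}$$

*Proof.* We have $f_{g+Zs}(t)=f_g(t+s)$, so $H$ exists almost surely by Rademacher's theorem. Let $g'$ be uniform on the cube enlarged by the factor $1+1/n$. If $\|s\|\le\sqrt p\,h$, the density of $g$ is at most three times that of $g'+Zs$, and $\|g'+Zs\|\le\delta$. At the cost of a factor 3, we may therefore fix $g'$ and average over $s$ in a centered cube of side $h$ in any subspace of $\mathbb R^p$.

Suppose that $M+M^\top\succeq0$. Then
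$$\det(I+M)^2\ge\det(I+M^\top M),$$
and the right side is the sum of the squares of all minors of $M$. Thus $\det(I+M)$ bounds the absolute value of every minor.

The norm in (10) is at most a sum of $p^{|U|}$ absolute minors. For each of them, let $\Pi$ project onto the at most $2|U|$ coordinates involved. On this coordinate subspace, $s\mapsto\Pi f_{g'}(t+s)+s$ is injective. It maps our cube into a cube of side $3K$. By the area formula, the average of the absolute minor is at most $(3K/h)^{2|U|}$. This proves (10).

For (11), fix a unit vector $u\in W^\perp$. Choose an orthonormal pair $u,v$ whose span contains $e_j$, and let $M$ be the compression of the Jacobian to this plane. With $\Delta=\operatorname{diag}(\eta^{-1/2},1)$,
$$\det\big(M+\operatorname{diag}(\eta,1)\big)=\eta\det(I+\Delta M\Delta)\ge\sqrt\eta\,\max\{|M_{11}|,|M_{12}|\}.$$
The left side is the Jacobian determinant of the injective planar mapping $s\mapsto\Pi f_{g'}(t+s)+\operatorname{diag}(\eta,1)s$, where $\Pi$ now projects onto the plane. On the part of the square where $|\langle u,f_{g'}(t+s)\rangle|\le2\eta$, its image lies in a rectangle with sides $5\eta$ and $3K$. So the average of $|\langle u,He_j\rangle|$, multiplied by the indicator of this part, is at most $30K\sqrt\eta/h^2$. Sum over an orthonormal basis of $W^\perp$. ∎

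**Lemma 7.** *For suitable $m=n^{O(1)}$ and $\eta=w^{-O(1)}$, each pass through Steps 2–4 succeeds with probability at least $1/2$. The returned points satisfy $\|x_i\|,\|\Phi(x_i)\|\le w^{O(1)}$ and*
$$\det\Big(I+\eta^{-2}\sum_iZ^\top\Phi(x_i)\Phi(x_i)^\top Z\Big)\ge2^{q/32}. \tag{12}$$

*Proof.* We have $v_i=Z^\top\Phi(x_i)$, and each selection at least doubles the determinant. This gives (12). The norm bounds follow from (7).

Fix $d$, and let $\Omega$ be the ball of radius $1/4$ about $d$. Write $f_i=f_{g_i}$. Call $t\in\Omega$ *bad* if there is an index set $\mathcal I$ with $|\mathcal I|<k/8$ such that every $f_i(t)$ is within $2\eta$ of
$$W=\operatorname{span}\{f_j(t):j\in\mathcal I\}.$$
If Step 4 fails, then $\bar t$ is bad, with $\mathcal I$ the selected set. There are $n^{O(p)}$ possible points $d$. The vector $b$ has density $\Gamma^{3p}$ and is independent of the $g_i$. By the area formula,
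$$\Pr(\text{failure})\le n^{O(p)}\max_d\;\mathbb E\int_\Omega\mathbf 1\{t\text{ is bad}\}\,|\det S'(t)|\,dt. \tag{13}$$
The exponent here does not depend on $m$.

Put $H_0=I$ and $H_i=f_i'(t)$. Expanding by columns gives
$$\det S'(t)=\sum_\alpha m^{-|\alpha|}c_\alpha(t).$$
Here $c_\alpha$ is the sum of the determinants that take $\alpha_i$ columns from $H_i$, for $0\le i\le m$, and the other columns from $J$. Since $J$ has rank $p-k$, only $k\le|\alpha|\le p$ occur. We consider two classes of multi-indices.

*Case 1: at most $k/2$ entries of $\alpha$ equal 1.* Then $\alpha$ has at most $|\alpha|/2+k/4\le|\alpha|-k/4$ nonzero entries. The sum of $m^{-|\alpha|}$ over this class is therefore at most $p\,8^pm^{-k/4}$.

Let $M_1,\dots,M_p$ list each $H_i$ exactly $\alpha_i$ times, followed by copies of $J$. By polarization,
$$\sum_{U\subset\{1,\dots,p\}}(-1)^{p-|U|}\det\sum_{j\in U}M_j=\alpha!\,(p-|\alpha|)!\;c_\alpha.$$
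Each determinant on the left is the Jacobian determinant of a monotone mapping bounded by $pK$ on $\Omega$. Adding a positive multiple of the identity makes that mapping injective. Letting the multiple tend to zero in the area formula gives $\int_\Omega|c_\alpha|\le(4pK)^p$.

This class thus contributes at most $n^{O(p)}m^{-k/4}$ to (13), with an exponent independent of $m$. Since $k\ge p/8$, a sufficiently large fixed power $m$ of $n$ makes this at most $1/4$.

*Case 2: more than $k/2$ entries of $\alpha$ equal 1.* Fix $t$, a set $\mathcal I$, and one determinant occurring in $c_\alpha$. Consider the columns whose index $i$ occurs only once and lies outside $\mathcal I\cup\{0\}$. There are more than $3k/8-1$ of them. Split each into its components in $W$ and $W^\perp$, and expand again.

A term with more than $\dim W$ columns in $W$ vanishes. Every other term has at least $k/4-1\ge k/8$ of the split columns in $W^\perp$. By Hadamard's inequality, such a term is bounded by the product, over $i$, of the norms of the wedge products of the columns taken from $H_i$. Columns from $J$ and $H_0$ have norm at most 1.

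Condition on the $g_j$ with $j\in\mathcal I$. This fixes $W$, and the remaining $g_i$ stay independent. Apply (11) to the columns in $W^\perp$ and (10) to the remaining factors with $i\notin\mathcal I$. The bounds do not depend on $W$, so (10) can then be applied to the factors with $i\in\mathcal I$. On the event that $\mathcal I$ makes $t$ bad, the expected absolute value of our determinant is at most
$$2^p(nK/h)^{2p}\,\eta^{k/16}.$$
There are at most $(m+2)^{2p}$ choices of $\mathcal I$ and of the determinant. This class therefore contributes at most $w^{O(p)}\eta^{p/128}$ to (13). A sufficiently large fixed power $1/\eta$ of $w$ makes this at most $1/4$. ∎

### 2.2. A preconditioner made of packets

**Algorithm 8 (scaling).**

*Step 0.* The input is a normalized $\Phi$ and a power of two $w\ge n$. Set $A=I$.

*Step 1.* Put $E=A^{-1/2}$ and $\Psi=\Phi_E$. Start an empty list of points $y_i$, with values $a_i=\Psi(y_i)$. The points are stored as $x_i=Ey_i$.

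*Step 2.* Put $Q=(I/4+n^8\sum_ia_ia_i^\top)^{-1/2}$. If $\|\Psi_Q\|\le1/(2n)$ at all the points $\pm2\sqrt n\,e_j$, go to Step 4. Otherwise, use bisection on the segment from 0 to a failing point to find $z$ with
$$\|z\|\le3\sqrt n,\qquad1/(4n)\le\|\Psi_Q(z)\|\le3.$$
Add $y=Qz$ to the list. If the list has fewer than $q$ points, repeat Step 2.

*Step 3.* Put $Y=n^{-1}[a_1,\dots,a_q,y_1,\dots,y_q]$. Run Algorithm 4 with $Z=EY$ and $t_i=ne_{q+i}$. For each returned point $x$, add $\eta^{-2}\Phi(x)\Phi(x)^\top$ to $A$. Keep the packet, discard the list, and go to Step 1.

*Step 4.* Replace $A$ by $A/4+n^8\sum_i\Phi(x_i)\Phi(x_i)^\top$, and keep the listed points. If this step has been performed $\log_2w$ times, return $E=A^{-1/2}$. Otherwise go to Step 1.

**Lemma 9.** *There is an absolute integer $\nu\ge1$ with the following property. Algorithm 8 calls Algorithm 4 at most $O(\sqrt n\log w)$ times. It returns $E$ such that $\Phi_E$ is normalized and*
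$$E^{-2}=w^{-2}I+\sum_j\omega_j\Phi(x_j)\Phi(x_j)^\top,\qquad\omega_j>0,\qquad\|x_j\|,\ \|\Phi(x_j)\|,\ \sum_j\omega_j\le w^\nu. \tag{14}$$
*The sum has $O(n\log w)$ terms and is described by $O(\sqrt n\log w)$ packets and single points.*

*Proof.* Always $\|E\|\le w$. We claim that $\Psi$ is normalized at every visit to Step 1. After Step 3 this follows from Lemma 2(b). In Step 4, $\Phi_{EQ}$ is normalized by Lemma 2(c), and the new matrix satisfies $A^{-1}=(EQ)(EQ)^\top$. Thus $A^{-1/2}$ equals $EQ$ times an orthogonal matrix, and the claim follows.

The search in Step 2 is possible because $\|\Psi_Q(0)\|\le2$. By (2), the new point and its value $a$ satisfy
$$\|y\|\le6\sqrt n,\qquad\|a\|\le16\sqrt n,\qquad\|Qa\|\ge1/(4n).$$
Adding the point multiplies $\det Q^{-2}$ by $1+n^8\|Qa\|^2\ge n^5$. In Step 3, the singular values $\sigma_j$ of $\mathbf a=[a_1,\dots,a_q]$ therefore satisfy
$$\prod_{j=1}^q(1+4n^8\sigma_j^2)\ge n^{5q}.$$
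Every factor is at most $n^{10}$, and a factor with $\sigma_j<n^{-4}$ is at most 5. Hence at least $q/3$ singular values are at least $n^{-4}$.

Now $\|Y\|\le1$, so $\Phi_Z=\Psi_Y$ is normalized. The matrix with columns $\Phi_Z(t_i)=Y^\top a_i$ has upper block $\mathbf a^\top\mathbf a/n$. Thus the input conditions of Algorithm 4 hold.

Since $\|Y\|\le1$, (12) remains true with $E$ in place of $Z$. Each Step 3 therefore multiplies $\det A$ by at least $2^{q/32}$. All executions of Step 4 together divide it by at most $w^{2n}$. Each added term has norm $w^{O(1)}$, by (2) and Lemma 7. After $N$ executions of Step 3,
$$2^{Nq/32}w^{-2n}\le\det A\le\big((N+1)w^{O(1)}\big)^n.$$
Consequently $N=O(\sqrt n\log w)$, and (14) follows. ∎

### 2.3. Centering

Monotonicity bounds $\langle\Phi(x_j),z^*\rangle$ from above when $z^*$ is a zero of $\Phi$. To locate $z^*$ by means of (14), we need a lower bound as well. We obtain it by moving the origin.

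Let $w\ge n^2$ be a power of two, and put
$$\rho=w^{6\nu+6},\qquad r=\rho^{-4},\qquad N=29\nu+30,\qquad\beta=2w^{2\nu}.$$
Let $\Psi$ be normalized, and let $\rho^{-1}\le\theta\le\rho^9$. Call $\bar z$ a *target* if
$$\|\bar z\|\le\rho,\qquad\langle\Psi(y),\bar z-y\rangle\le\theta\rho^{-9}\|y\|\quad\text{for all }y. \tag{15}$$
Put $\Lambda=\theta/(24\rho^2)$, and let $B_\rho$ be the ball of radius $\rho$ about 0. For $\|e\|\le1$, let $X(e)$ be the zero of
$$z\mapsto\frac{\Psi(z)+\Lambda(z-P_{B_\rho}z)+\theta\rho^{-10}z+\Lambda\rho e/4}{1+\theta}. \tag{16}$$
This mapping is normalized and $\rho^{-12}$-strongly monotone. Algorithm 12 below will compute its zero within $\rho^{-12}$.

**Algorithm 10 (centering).**

*Step 0.* The input is $\Psi,w,\theta$. Set $c=(1-\rho^{-3})X(0)$.

*Step 1.* Put $M_0=rI$. For $j=1,\dots,N$, apply Algorithm 8 to
$$\Phi^{j-1}(z)=\theta^{-1}M_{j-1}^\top\Psi(c+M_{j-1}z).$$
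Call the result $E_j$, and put $M_j=M_{j-1}E_j$.

*Step 2.* For each $j$ and each point $x$ in the sum (14) for $E_j$, put $a=\Psi(c+M_{j-1}x)/\theta$ and compute $X=X(a/\rho^5)$. If $\langle a,X-c\rangle<-10nw\beta$, replace $c$ by $c+(X-c)/w$, discard the $E_j$, and go to Step 1.

*Step 3.* Return $c$ and $M=M_N$.

**Lemma 11.** *Suppose that a target exists and that the zeros of (16) are computed within $\rho^{-12}$. Then Algorithm 10 moves $c$ at most $O(n\log w)$ times. The mapping $\theta^{-1}M^\top\Psi(c+M\,\cdot)$ is normalized, and every target satisfies*
$$\|M^{-1}(\bar z-c)\|\le\sqrt\rho. \tag{17}$$

*Proof.* Consider the compact convex set
$$\mathcal K=\{z:\|z\|\le2\rho,\ \langle\Psi(y),z-y\rangle\le\theta\text{ whenever }\|y\|\le4\rho\}.$$
It contains all targets. Substituting $y=X=X(e)$ in (15) gives
$$\Lambda(\|X\|-\rho)_+^2+\tfrac14\Lambda\rho\,\langle e,X-\bar z\rangle\le\theta\rho^{-9}(\|X\|+\rho).$$
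This first implies $\|X\|\le2\rho$, and then
$$\langle e,X-\bar z\rangle\le\rho^{-6}. \tag{18}$$
By (16), $\|\Psi(X)\|\le2\Lambda\rho$. Monotonicity yields $\langle\Psi(y),X-y\rangle\le\theta/2$ for $\|y\|\le4\rho$. In particular, $X\in\mathcal K$.

For $\|z\|\le1$ and $\|y\|\le4\rho$, we have $\langle\Psi(y),z-y\rangle\le5\rho$. Taking convex combinations shows that $\mathcal K$ contains the ball of radius $\rho^{-3}$ about $(1-\rho^{-3})X(0)$.

Let $c^\circ$ be obtained by the same convex combinations as $c$, with exact zeros in place of the computed ones. Then $\|c-c^\circ\|\le\rho^{-11}$. During the first $w/2$ moves, $\mathcal K$ contains the ball of radius $\rho^{-3}/2$ about $c^\circ$, and hence the ball of radius $2r$ about $c$. If $\|y-c\|\le r$, use the point $y+r\Psi(y)/\|\Psi(y)\|$ of $\mathcal K$ to get $r\|\Psi(y)\|\le\theta$. Thus $\Phi^0$ is normalized. By Lemma 9, so are all the $\Phi^j$.

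In Step 2, put $y=c+M_{j-1}x$. Then $\|y-c\|\le rw^{N+\nu}=\rho$, so $\|y\|\le4\rho$. Also $\langle a,y-c\rangle=\langle\Phi^{j-1}(x),x\rangle\le w^{2\nu}$. It follows that
$$\langle a,z-c\rangle\le\beta\quad(z\in\mathcal K),\qquad\|a\|\le\beta/(2r)\le\rho^5/2. \tag{19}$$

To count the moves, let $\mathcal M(c^\circ)=\{u:c^\circ\pm u\in\mathcal K\}$. Let $V(c^\circ)$ be the largest absolute determinant of $n$ vectors in this set. By (19), $|\langle a,u\rangle|\le2\beta$ on $\mathcal M(c^\circ)$.

When a move occurs, $v=(X-c^\circ)/w$ satisfies $|\langle a,v\rangle|\ge9n\beta$. Some coefficient of $v$ in a basis attaining $V(c^\circ)$ therefore has absolute value at least 4. By convexity, $\mathcal M(c^\circ+v)$ contains both $v$ and $(1-1/w)\mathcal M(c^\circ)$. Hence
$$V(c^\circ+v)\ge4(1-1/w)^{n-1}V(c^\circ)\ge2V(c^\circ).$$
Initially $V\ge\rho^{-3n}$, and always $V\le(4\rho)^n$. So there are at most $5n\log_2\rho<w/2$ moves.

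At termination, (18), (19), and the test in Step 2 give $|\langle a,\bar z-c\rangle|\le11nw\beta$ for every $a$ and every target. Put $u_j=M_j^{-1}(\bar z-c)$. Since $\langle\Phi^{j-1}(x),u_{j-1}\rangle=\langle a,\bar z-c\rangle$, (14) gives
$$\|u_j\|\le\|u_{j-1}\|/w+w^{3\nu+2}.$$
Finally, $\|u_0\|\le4\rho^5=4w^{N+\nu}$. Thus $\|u_N\|\le w^{3\nu+3}=\sqrt\rho$. ∎

### 2.4. The recursive method

**Algorithm 12.**

*Step 0.* The input is $R\ge1$ and a normalized, $R^{-1}$-strongly monotone $\Phi$. Let $w$ be the largest power of two with $\rho^{24}\le R$, where $\rho=w^{6\nu+6}$. If $w\ge n^2$, go to Step 2.

*Step 1.* Put $N_0=\lceil(10R)^{10}\rceil$ and $z_1=0$. For $j\le N_0$, compute
$$\lambda_j=\frac1{1+\|\Phi(z_j)\|},\qquad z_{j+1}=P_{B_R}\Big(z_j-\frac R{\sqrt{N_0}}\lambda_j\Phi(z_j)\Big).$$
Return $\sum_j\lambda_jz_j/\sum_j\lambda_j$.

*Step 2.* Set $\Psi=\Phi$. A *phase* runs Algorithm 10, solves the equations (16) by recursive calls with parameter $\rho^{12}$, and replaces $\Psi$ by $\theta^{-1}M^\top\Psi(c+M\,\cdot)$. Perform 141 phases with $\theta=\rho^9$.

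*Step 3.* Perform phases with $\theta=1/\rho$ until the product $\tau$ of all the values of $\theta$ satisfies $\tau\rho\le R^{-3}/4$. Return the current origin, expressed in the initial coordinates.

**Theorem 13.** *With probability one, Algorithm 12 returns a point within $1/R$ of the zero $z^*$ of $\Phi$. It performs $O(1)$ phases, and its recursive calls have parameter at most $\sqrt R$.*

*Proof.* Strong monotonicity gives $\|z^*\|\le R$. In Step 1, summing the changes of $\|z_j-z\|^2$ gives
$$\sum_j\lambda_j\langle\Phi(z_j),z_j-z\rangle\le2R\sqrt{N_0}\qquad(\|z\|\le R).$$
With $z=0$, (2) yields $N_0\le2R\sqrt{N_0}+(R+2)\sum_j\lambda_j$. Hence $\sum_j\lambda_j\ge N_0/(6R)$. With $z=z^*$, strong monotonicity and convexity bound the squared error of the output by $12R^3/\sqrt{N_0}<R^{-2}/4$.

Otherwise $\rho^{24}\le R\le\rho^{48}$, and by induction the recursive calls are accurate enough for Lemma 11. Let $\zeta$ be the zero of the current $\Psi$, and suppose that $\|\zeta\|\le R'$ with $R'\ge\rho$. Initially we can take $R'=\rho^{48}$.

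For all $y$, we have $\langle\Psi(y),-y\rangle\le\|y\|$ and $\langle\Psi(y),\zeta-y\rangle\le0$. So both $0$ and $\rho\zeta/R'$ are targets when $\theta=\rho^9$. Applying (17) to both gives
$$\|M^{-1}(\zeta-c)\|\le2R'/\sqrt\rho+\sqrt\rho\le R'\rho^{-1/3}.$$
After 141 phases, $\|\zeta\|\le\rho$. From then on $\zeta$ itself is a target, and (17) preserves this bound. Step 3 therefore ends after $O(1)$ phases. The returned point $\hat z$ satisfies
$$\|\hat z-z^*\|^2/R\le\langle\Phi(\hat z),\hat z-z^*\rangle=\tau\langle\Psi(0),-\zeta\rangle\le\tau\rho\le R^{-3}/4.$$
Termination with probability one follows from Lemmas 7, 9, and 11. ∎

## 3. Storage and Evaluation Bounds

The matrices above are never stored. Their entries are recomputed from the packets when needed. Two standard devices make this possible.

**Lemma 14.** *Let $2^{-O(\ell)}I\preceq A\preceq2^{O(\ell)}I$, and suppose that a deterministic subroutine approximates the entries of $A$. Let $\|v\|\le2^{O(\ell)}$ and $B\ge\ell$. Then $A^{-1/2}v$ can be computed within $2^{-B}$ by $(nB)^{O(1)}$ calls at accuracy $2^{-B-O(\ell)}$, with $O(nB)$ additional bits.*

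*Proof.* We use
$$A^{-1/2}=\frac2\pi\int_{-\infty}^\infty e^s(A+e^{2s}I)^{-1}\,ds.$$
This formula shows that rounding the entries at the stated accuracy is harmless. The scalar integrand is analytic for $|\operatorname{Im}s|<\pi/2$ and decays exponentially. The trapezoidal rule therefore reaches the required accuracy with $O(B^2)$ nodes. It remains to solve linear systems whose entries are $O(B)$-bit integers. The subroutine reproduces the same entries at every call.

By Cramer's rule, each coordinate of a solution is a ratio of two determinants with $O(nB)$ bits. Modulo a prime larger than $n$, Newton's identities give a determinant from the traces of the first $n$ powers of the matrix. These traces are obtained by matrix-vector products while storing $O(n)$ residues. Chinese remaindering over $O(nB)$ primes, each with $O(\log(nB))$ bits, recovers the determinant. Compute the coordinates one at a time and round each to $O(B)$ bits. ∎

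**Lemma 15.** *Each equation in Steps 2 and 3 of Algorithm 4 can be solved within $2^{-O(\ell)}$ by $O(p\ell)$ evaluations of its left side, with $O(p^2\ell^2)$ additional bits.*

*Proof.* Both equations are $m^{-1}$-strongly monotone, with Lipschitz constant and solution norm at most $2^{O(\ell)}$. Start with a cube containing the solution in its middle half. Repeatedly cut through the centroid, using the rounded residual as the normal. Store these normals, which determine all the centroids.

As long as the centroids are farther than a prescribed $\xi=2^{-O(\ell)}$ from the solution, strong monotonicity shows that every cut keeps a fixed ball of radius $2^{-O(\ell)}$ about it. By Grünbaum's theorem [15], a half-space through the centroid contains at most a fraction $1-1/e$ of the volume. Within $O(p\ell)$ steps, some centroid is therefore within $\xi$ of the solution. The centroid with the smallest computed residual is within $2^{O(\ell)}\xi$. ∎

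**Theorem 16.** *Under Assumption 1, there is a randomized method in the oracle model that uses*
$$O(n^{3/2}\ell^2)\ \text{bits}\qquad\text{and}\qquad(n\ell)^{O(\log\ell)}\ \text{evaluations of }F\text{ and }P_C.$$
*With probability at least $1/2$, it returns $x\in C$ with $\|F(x)\|\le\varepsilon$. The storage bound includes all of its random bits.*

*Proof.* Translate and rescale so that $x_0=0$ and $L=D=1$. Let $x^*\in C^*$ with $\|x^*\|\le1$. Put
$$\mu=\varepsilon^2/16,\qquad\Phi(z)=\tfrac15\big(F(z)+z-P_Cz+\mu z\big).$$
This mapping is normalized and $(\mu/5)$-strongly monotone. If variables must be added, let $\Phi$ act on them as $z\mapsto z/5$. The zero $z^*$ satisfies
$$\operatorname{dist}(z^*,C)^2+\mu\langle z^*,z^*-x^*\rangle\le0.$$
Hence $\|z^*\|\le1$, $\|z^*-x^*\|\le1$, and $\operatorname{dist}(z^*,C)\le\sqrt\mu/2$. It follows that $\|F(z^*)\|\le\sqrt\mu/2+\mu$. Run Algorithm 12 with $R=5/\mu$, and let $\hat z$ be its output. Then $x=P_C\hat z$ satisfies $\|F(x)\|\le\sqrt\mu+2\mu\le\varepsilon$.

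*Precision.* Let $R_0=R,R_1,\dots$ be the parameters of the calls active at one time. By Theorem 13, there are $O(\log\ell)$ such calls and $\sum_j\log R_j=O(\ell)$. Call $j$ holds $O(1)$ matrices from Algorithm 8. Its changes of variables increase Lipschitz constants by a factor at most $R_j^{O(1)}$. Thus all Lipschitz constants and parameters are $2^{O(\ell)}$, as claimed in Remark 3, and stored coordinates need $O(\ell)$ bits.

By Lemma 14, passing an evaluation through one matrix raises the required precision by $O(\ell)$ bits. So $B=O(\ell\log\ell)$ bits suffice throughout. Reading a packet requires only (6) and evaluations of the mapping for which it was made. No equation is solved again.

*Storage.* By Lemma 9, the active calls hold $O(\sqrt n\,\ell)$ packets and points in total. Each takes $O(n\ell)$ bits. Only one instance of Algorithm 4 is active at a time. It holds $Z$, in $O(np\ell)$ bits, and the workspace of Lemma 15. It evaluates the sum in (5) term by term, using bisection for (4), and retains only the selected $v_i$. Nested evaluations use $O(nB\log\ell)$ further bits. The total is $O(n^{3/2}\ell^2)$.

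*Evaluations.* Let $\mathcal T(R)$ bound the expected number of evaluations of the input mapping in a call with parameter at most $R$. Step 1 of Algorithm 12 occurs only when $R=n^{O(1)}$, and it then costs $n^{O(1)}$. Otherwise, by Lemmas 7, 9, 11, and 15, the call makes $(n\ell)^{O(1)}$ recursive calls and an expected $(n\ell)^{O(1)}$ other evaluations. Each evaluation passes through $O(1)$ matrices before it reaches the input mapping. Lemma 14 gives
$$\mathcal T(R)\le(n\ell)^{O(1)}\big(1+\mathcal T(\sqrt R)\big).$$
Therefore $\mathcal T(5/\mu)\le(n\ell)^{O(\log\ell)}$. Stop the method after four times this many evaluations. By Markov's inequality, it finishes with probability at least $3/4$, and its answer is then correct.

*Removal of the tape.* We use Newman's argument [16]. The method queries points with $O(B)$-bit coordinates and uses only $O(B)$ bits of each coordinate of an answer. Its behavior thus depends on the problem only through one of at most $2^{2^{O(nB)}}$ tables.

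Draw a list of $2^{O(nB)}$ independent tapes. By Hoeffding's inequality and a union bound, there is a list such that, for every admissible table, the method finishes on at least half of the tapes. Fix such a list as part of the method. It does not depend on $F$ or $C$. The method draws and stores a random index into the list, which takes $O(nB)$ bits. ∎

The returned point satisfies $\|x-x_0\|\le2D$ and $\|x-x^*\|\le2D$. This gives two consequences.

**Corollary 17.** *Let Assumption 1 hold. The following accuracies are reached with the storage, evaluation bound, and success probability of Theorem 16.*

*(a) Suppose that $\sigma\operatorname{dist}(x,C^*)\le\|F(x)\|$ for all $x\in C$ with $\|x-x_0\|\le2D$, where $0<\sigma\le L$ is known. For $0<\xi\le D/2$, we obtain $\operatorname{dist}(x,C^*)\le\xi$ with $\ell=\log_2\big(n(L/\sigma)(D/\xi)\big)$.*

*(b) Suppose that $C=\mathbb R^n$ and $F=\nabla f$ for a convex function $f$. For $0<\xi\le LD^2$, we obtain $f(x)-\min f\le\xi$ with $\ell=\log_2(2nLD^2/\xi)$.*

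*Proof.* Take $\varepsilon=\sigma\xi$ in (a). In (b), take $\varepsilon=\xi/(2D)$ and use $f(x)-f(x^*)\le\|F(x)\|\,\|x-x^*\|$. ∎

## 4. Conclusions

For Lipschitz monotone constrained equations, a randomized method does not need an $n\times n$ matrix to avoid a power-law dependence on the accuracy or on the condition number $L/\sigma$. Storing $O(\sqrt n\,\ell)$ vectors suffices, because monotonicity allows many independent values of $F$ to be recovered from two stored vectors. The same conclusion holds for smooth convex minimization.

The result concerns oracle complexity. Its constants are very large, the removal of the random tape is nonconstructive, and we make no claim of practical efficiency. The evaluation bound is quasi-polynomial, and the storage is superlinear. We do not know whether polynomially many evaluations are possible with subquadratic storage, or whether the exponent $3/2$ can be lowered to 1. Discontinuous mappings, including the subgradient oracles of [6], are not covered.
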